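\documentclass[11pt,reqno,letterpaper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title[A variational proof of the sharp JL bound]
{A Variational Proof of the Sharp Johnson--Lindenstrauss Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jain recently proved the conjecture of Larsen and Nelson that any $n$ points
of $\R^d$ can be mapped, with distortion at most $1+\varepsilon$, into a
Euclidean space of dimension
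\[
 O\left(\min\left\{d,n-1,\frac{\log(2+\varepsilon^2n)}{\varepsilon^2}\right\}\right),
\]
and showed that the map can be taken linear. We give a short, self-contained
proof of this theorem. The map is read off from a minimizer of one explicit
function, and its rank is bounded by the second-derivative test. The argument
uses no probability and no iteration.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

How many dimensions are needed to represent the distances among $n$ Euclidean
points to a given relative accuracy? Say that a map $f$ from $X\subseteq\R^d$
to $\R^r$ has \emph{distortion at most $1+\varepsilon$} if, for some scale
$c>0$,
\[
 c\norm{x-y}\leq\norm{f(x)-f(y)}\leq(1+\varepsilon)c\norm{x-y}
 \qquad(x,y\in X).
\]
Johnson and Lindenstrauss \cite{JL} showed that $r=O(\varepsilon^{-2}\log n)$
is enough for every $n$-point set, and $r=\min\{d,n-1\}$ is trivially enough.
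Larsen and Nelson \cite{LN} proved a matching lower bound for most values of
the parameters. They conjectured that the true order is always
$\min\{d,n-1,D(n,\varepsilon)\}$, where
\[
 D(n,\varepsilon)=\varepsilon^{-2}\log(2+\varepsilon^2n).
\]
Alon and Klartag \cite{AK} obtained the conjectured lower bound, and Jain
\cite{Jain} settled the conjecture by proving the upper bound. The purpose of
this note is to give a simpler proof of Jain's theorem.

\begin{theorem}[{\cite[Theorem~1.1]{Jain}}]\label{thm:main}
Let $n,d\geq2$ and $0<\varepsilon<1/2$. For every $n$-point set
$X\subseteq\R^d$, some linear map $L:\R^d\to\R^r$ with
\[
 r\leq C\min\{d,\,n-1,\,D(n,\varepsilon)\}
\]
has distortion at most $1+\varepsilon$ on $X$. Here $C$ is an absolute
constant.
\end{theorem}

\paragraph{\bf Remark.}
(i) The proof in \cite{Jain} has three layers. A Brownian motion on symmetric
matrices, restricted to a new subspace at each of a sequence of stopping
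times, removes an eighth of the rank; its analysis uses the It\^o isometry and
a martingale tail bound. This step is repeated to halve the rank. The halving
step is then repeated over dyadic scales, and the errors are summed. The only
other proof we know of comes from a ChatGPT session of Zamir, reported in the
acknowledgments of \cite{Jain}. It obtains rank halving from Gaussian
correlation and Gaussian isoperimetry, following Rothvoss \cite{Rothvoss}.
The proof below has no halving step. It passes from the original dimension to
the final one in a single minimization, using only compactness, linear algebra
and one-variable calculus.

\smallskip

(ii) We obtain $C=6401$, with no attempt at optimization. The function that
we minimize is not convex, and we prove existence only. As remarked in
\cite{Jain}, the random walk also leads to an efficient algorithm.

\subsection{Rank reduction}

A positive-semidefinite $d\times d$ matrix $M$ has rank at most $r$ exactly
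when $M=L^{\T}L$ for some $r\times d$ matrix $L$, and then
$\norm{Lu}^2=u^{\T}Mu$. As in \cite{SYZ,Jain}, we work with $M$ rather than
$L$. Theorem~\ref{thm:main} follows from one application of the next result to
the normalized differences of the points.

\begin{theorem}\label{thm:psd}
Let $d,m,r$ be positive integers and let $0<\delta\leq1$. Suppose that
\begin{equation}\label{eq:hypothesis}
 2m\,e^{-\delta^2r/800}\leq\frac{r^2}{4}.
\end{equation}
Then, for any unit vectors $u_1,\ldots,u_m\in\R^d$, there is a matrix
$M\succeq0$ of rank at most $r$ with
\[
 \abs{u_\ell^{\T}Mu_\ell-1}\leq\delta\qquad(\ell\leq m).
\]
\end{theorem}

\paragraph{\bf Remark.}
The classical union bound for a Gaussian matrix requires a quantity like the
left side of \eqref{eq:hypothesis} to be less than $1$. Here it may be as
large as $r^2/4$. Up to constants, the case $d=2r$ is the rank-halving theorem
\cite[Theorem~1.2]{Jain}.

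\subsection{Proof overview}\label{sec:overview}

We look for $M$ in the form $A^{\T}NA$, where $N\succeq0$ and $A$ maps every
$u_\ell$ into the unit ball. Among the pairs $(A,N)$ whose errors
$z_\ell=u_\ell^{\T}Mu_\ell-1$ all lie in $[-\delta,\delta]$, we minimize
\[
 \log\Bigl(\frac1m\sum_{\ell\leq m}\cosh(\lambda z_\ell)\Bigr)
 -\frac{200\lambda^2}{r+\log\det(I+N)},
 \qquad\text{where }\lambda=\frac{\delta r}{400}.
\]
The first term penalizes error and the second rewards low rank. However large
$d$ is, the reward is at most $200\lambda^2/r$. So the penalty at the minimizer
is no larger than this, which forces all but $r^2/4$ of the errors to lie
strictly inside $[-\delta,\delta]$.

If $N$ had rank $k>r$, it could therefore move in more than $k^2/4$ orthogonal
directions. Along these directions, the second derivatives of the first term
add up to at most $9\lambda^2$. The freedom to change $A$ guarantees that
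$\log\det(I+N)\leq k\log3$, and as a result the second term has second
derivative at most $-40\lambda^2/k^2$ in each direction. The total is
negative, which cannot happen at a minimum.

Several ingredients are borrowed. Perturbing a semidefinite matrix inside its
range while fixing the tight constraints is the argument of Barvinok
\cite{Barvinok} and Pataki \cite{Pataki}. The insight that the sharp bound
comes from letting about $r^2$ constraints become tight is from \cite{Jain},
which builds on Lovett and Meka \cite{LM}. Our space of directions is a
one-sided version of the one used there, and our use of Bessel's inequality
corresponds to the quadratic-variation bound there. The hyperbolic cosine
potential goes back to Spencer \cite{Spencer}. Second-order estimates for
potentials drive the discrepancy algorithms of \cite{LRR,BLV,PV}, and
Friedland \cite{Friedland} applies a second-variation argument at a minimizer
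to sparsification. The log-determinant is a standard heuristic substitute for
rank; see Fazel, Hindi and Boyd \cite{FHB}.

What we add is the particular function above. Taking the reciprocal of
$r+\log\det(I+N)$ does the work of the sum over dyadic scales. Minimizing over
$A$ does the work of renormalizing after each reduction, by letting the
extremal problem choose its own Euclidean structure, in the spirit of John's
ellipsoid \cite{John}.

\subsection{Notation}

Logarithms are to base $e$. We write $\Sym_d$ for the real symmetric
$d\times d$ matrices, with inner product $\langle G,H\rangle_F=\tr(GH)$ and
norm $\|\cdot\|_F$. Thus $w^{\T}Hw=\langle H,ww^{\T}\rangle_F$ and
$\|ww^{\T}\|_F=\norm{w}^2$ for $w\in\R^d$. We write $N\succeq0$ when
$N\in\Sym_d$ is positive semidefinite, and $N^{1/2}$ for its
positive-semidefinite square root.

\subsection*{AI disclosure}
The proof and the text of this note were produced by an AI system.

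\section{Dimension reduction from rank reduction}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main} given Theorem~\ref{thm:psd}]
The differences of points of $X$ span a space of dimension at most
$\min\{d,n-1\}$, and orthogonal projection onto this space is isometric on
$X$. It remains to find a linear map into dimension
\[
 r=\lceil6400\,D(n,\varepsilon)\rceil\leq6401\,D(n,\varepsilon).
\]
Let $u_1,\ldots,u_m$ be the vectors $(x-y)/\norm{x-y}$, one for each of the
$m=\binom n2$ pairs of points, and let $\delta=\varepsilon/2$. We have
$\delta^2r/800\geq2\log(2+\varepsilon^2n)$ and $r\geq2\varepsilon^{-2}$, so
\[
 2m\,e^{-\delta^2r/800}
 \leq\frac{n^2}{(2+\varepsilon^2n)^2}
 \leq\varepsilon^{-4}
 \leq\frac{r^2}{4}.
\]
Write the matrix given by Theorem~\ref{thm:psd} as $M=L^{\T}L$ with
$L:\R^d\to\R^r$. Then $L$ multiplies each squared distance in $X$ by a factor
in $[1-\delta,1+\delta]$, so its distortion is at most
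$\sqrt{(1+\delta)/(1-\delta)}\leq\sqrt{1+2\varepsilon}\leq1+\varepsilon$.
\end{proof}

\section{Proof of the rank-reduction theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
We may assume that the $u_\ell$ span $\R^d$; otherwise, work in their span and
extend $M$ by zero. Set $\lambda=\delta r/400$ and $\beta=200\lambda^2$, so
that $\beta/r=\lambda\delta/2=\delta^2r/800$.

\smallskip
\paragraph{\bf The minimization problem.}
For $A\in\R^{d\times d}$ and $N\succeq0$, define
\[
 z_\ell=u_\ell^{\T}A^{\T}NAu_\ell-1,
 \qquad
 \Phi=\frac1m\sum_{\ell\leq m}\cosh(\lambda z_\ell)\geq1,
 \qquad
 s=\log\det(I+N)\geq0.
\]
Call $(A,N)$ \emph{feasible} if $\norm{Au_\ell}\leq1$ and
$\abs{z_\ell}\leq\delta$ for all $\ell$. We minimize the continuous function
\[
 F(A,N)=\log\Phi-\frac{\beta}{r+s}
\]
over the closed set of feasible pairs.

The pair $(I,I)$ is feasible and has $\Phi=1$. Hence a feasible pair with
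$F(A,N)\leq F(I,I)$ has $\det(I+N)\leq2^d$, which bounds $N$. Also $A$ is
bounded, because the $u_\ell$ span $\R^d$. The minimum is therefore attained.
Fix a minimizer $(A,N)$, let $k=\rank N$, and let $P$ be the orthogonal
projection onto the range of $N$. We will show that $k\leq r$, so that
$M=A^{\T}NA$ is the required matrix.

\smallskip
\paragraph{\bf Few constraints are tight.}
Since $F(A,N)\leq F(I,I)<0$, we have $\log\Phi\leq\beta/r=\lambda\delta/2$.
Each index in $J=\{\ell:\abs{z_\ell}=\delta\}$ contributes at least
$e^{\lambda\delta}/(2m)$ to $\Phi$. By \eqref{eq:hypothesis},
\begin{equation}\label{eq:tight}
 \abs{J}\leq2m\,e^{-\lambda\delta/2}\leq\frac{r^2}{4}.
\end{equation}

\smallskip
\paragraph{\bf The rank controls the determinant.}
The pair $(A',N')=(N^{1/2}A/\sqrt2,\;2P)$ satisfies
$(A')^{\T}N'A'=A^{\T}NA$, so it has the same $z_\ell$ and the same $\Phi$ as
$(A,N)$. It is feasible, because $\norm{A'u_\ell}^2=(1+z_\ell)/2\leq1$. As $F$
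is strictly increasing in $s$, minimality gives
\begin{equation}\label{eq:det}
 s\leq\log\det(I+2P)=k\log3.
\end{equation}

\smallskip
\paragraph{\bf Feasible directions.}
Put $R=(I+N)^{1/2}$ and $w_\ell=RAu_\ell$. Then
\begin{equation}\label{eq:length}
 \norm{w_\ell}^2=\norm{Au_\ell}^2+1+z_\ell\leq3.
\end{equation}
Consider the linear space
\[
 \mathcal V=\{H\in\Sym_d:\ H=PHP,\ \ w_\ell^{\T}Hw_\ell=0
 \text{ for all }\ell\in J\}.
\]
By \eqref{eq:tight},
\begin{equation}\label{eq:dim}
 \dim\mathcal V\geq\frac{k(k+1)}2-\frac{r^2}{4}.
\end{equation}
Take $H\in\mathcal V$ with $\|H\|_F=1$. Keep $A$ fixed and replace $N$ by
$N_t=N+tRHR$, where $\abs t$ is small. Since $I+N_t=R(I+tH)R$, this gives
\begin{equation}\label{eq:path}
 z_\ell(t)=z_\ell+t\,w_\ell^{\T}Hw_\ell,
 \qquad
 s(t)=s+\sum_{i\leq d}\log(1+t\eta_i),
\end{equation}
where $\eta_1,\ldots,\eta_d$ are the eigenvalues of $H$.

The pair $(A,N_t)$ is feasible for all small $t$ of either sign. Indeed, $R$
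commutes with $P$, so $RHR$ is supported on the range of $N$, where $N$ is
positive definite; thus $N_t\succeq0$. The errors $z_\ell$ with $\ell\in J$ do
not move, and the others start strictly inside $[-\delta,\delta]$.

\smallskip
\paragraph{\bf The second-derivative test.}
Let dots denote derivatives along this path at $t=0$, and put
$p_\ell=\cosh(\lambda z_\ell)/(m\Phi)$. The $p_\ell$ are positive, sum to $1$,
and do not depend on $H$. By \eqref{eq:path},
\[
 \frac{\ddot\Phi}{\Phi}=\lambda^2\sum_{\ell\leq m}p_\ell\,(w_\ell^{\T}Hw_\ell)^2,
 \qquad
 \ddot s=-\sum_{i\leq d}\eta_i^2=-1.
\]
Since $F(A,N_t)$ has a local minimum at $t=0$,
\[
 0\leq\ddot F
 =\frac{\ddot\Phi}{\Phi}-\frac{\dot\Phi^2}{\Phi^2}
  +\frac{\beta\ddot s}{(r+s)^2}-\frac{2\beta\dot s^2}{(r+s)^3}
 \leq\lambda^2\Bigl(\sum_{\ell\leq m}p_\ell\,(w_\ell^{\T}Hw_\ell)^2
  -\frac{200}{(r+s)^2}\Bigr).
\]
Sum this inequality as $H$ runs over an orthonormal basis of $\mathcal V$.
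For each $\ell$, Bessel's inequality and \eqref{eq:length} give
$\sum_H(w_\ell^{\T}Hw_\ell)^2\leq\|w_\ell w_\ell^{\T}\|_F^2\leq9$. Hence
\[
 200\dim\mathcal V\leq9(r+s)^2.
\]
If $k>r$, the left side exceeds $50k^2$ by \eqref{eq:dim}, while the right side
is at most $9(1+\log3)^2k^2<45k^2$ by \eqref{eq:det}. Therefore $k\leq r$.
\end{proof}

\end{document}
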